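# Approximate Anchored Densest Subhypergraph: Tight Locality Tradeoffs and a Superlinear Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored densest subgraph discovery seeks a dense set near a seed set $R$. Huang, Gleich and Veldt solve its hypergraph version exactly by exploring $O(W^2)$ hyperedges, where $W$ is the volume of $R$. Their bound needs a locality parameter $\varepsilon\ge1$ and a seed set of at least constant density. We ask how much approximation can save in this setting at $\varepsilon=1$, counting queries to arbitrarily ordered adjacency lists when degrees are free.

For simple graphs and $2\le\alpha\le\sqrt W/27$, finding an $\alpha$-approximate set takes $\tilde\Theta(W^2/\alpha^3)$ queries with randomization and $\Theta(W^2/\alpha^2)$ without. The randomized bound is also tight for hypergraphs of any fixed rank when $\alpha\le W^{1/3}$. We then show that even estimating the optimal *value* within a constant factor is impossible in almost-linear time. It requires $W^{9/8-o(1)}$ queries in graphs and $W^{5/4-o(1)}$ queries in hypergraphs of rank three. These two bounds use a known lower bound for estimating matching size, and we do not show that they are tight.

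## 1 Introduction

Many graph mining tasks begin with a few vertices of interest and ask for a well-structured set nearby. A *strongly local* algorithm answers at a cost that depends on those vertices and not on the size of the graph. For cut improvement with a constant overlap parameter, it suffices to explore a region whose volume is linear in that of the seed set [13].

The known guarantees for density are weaker. Dai, Qiao and Chang [5] introduced the anchored densest subgraph problem. Huang, Gleich and Veldt [9] extended it to hypergraphs and added a locality parameter $\varepsilon$. They showed that strong locality holds for $\varepsilon\ge1$ and fails below that threshold. The original problem of [5] sits exactly at $\varepsilon=1$. There the algorithm of [9] explores $O(W^2)$ hyperedges, where $W$ is the seed volume.

Later work has turned to approximation [16, 17], and there is reason to expect large savings. The global densest subgraph can be approximated from a sample of edges nearly linear in the number of vertices [3], and an optimal anchored set has only $O(W)$ vertices. One might therefore hope for a constant-factor approximation with $\tilde O(W)$ queries.

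We show that this is impossible and determine what approximation does save. Finding an $\alpha$-approximate set requires $\Omega(W^2/\alpha^3)$ randomized or $\Omega(W^2/\alpha^2)$ deterministic queries, for $2\le\alpha\le\sqrt W/27$ (Theorem 1). In particular, no constant-factor approximation improves the quadratic bound of [9]. A sampled version of the local method of [9] matches both bounds on graphs, up to a factor $\log^2W$ in the randomized case (Theorem 2).

Theorem 1 exploits the cost of discovering the vertices of the answer. It leaves open whether the optimal value, or a single threshold test of it, could be cheap. Our most technical result rules this out even when all vertices are known in advance. A constant-factor estimate needs $W^{9/8-o(1)}$ queries in graphs and $W^{5/4-o(1)}$ in rank three (Theorem 3). The construction sends the same flow through polynomially many layers, each of which costs almost $W$ queries to inspect.

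## 2 Preliminaries and Related Work

Let $\mathcal H=(V,\mathcal E)$ be an unweighted hypergraph with no repeated hyperedges, in which hyperedge sizes lie between $2$ and the rank $r$. Thus $r=2$ gives simple graphs. We use the following notation.

- $e[S]$ is the number of hyperedges inside $S$.
- $e(A,B)$ is the number of size-two edges between disjoint sets $A$ and $B$.
- $\deg(v)$ is the degree of $v$, and $\overline{\deg}(v)=\sum_{e\ni v}1/|e|$ is its fractional degree.
- $\mathrm{Vol}(S)=\sum_{v\in S}\deg(v)$. Other vertex weights also extend to sets by summation.

**Problem 1 (Anchored Densest Subhypergraph [9]).** Given $R\subseteq V$ and $\varepsilon\ge1$, find a nonempty $S$ maximizing
$$\rho(S)=f(S)/|S|,\qquad\text{where } f(S)=2e[S]-\varepsilon\,\mathrm{Vol}(S\setminus R).$$

This is twice the objective in [9]. On graphs with $\varepsilon=1$ it is the objective of [5]. Write $\rho^*$ for the optimum and $W=\mathrm{Vol}(R)$. A set is *$\alpha$-approximate* if $\rho(S)\ge\rho^*/\alpha$.

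The analysis in [9] assumes that the seed set has at least constant density. We fix the constant and **assume throughout that $\rho(R)\ge1$**. This implies $|R|\le W$.

### 2.1 Query Model and Cut Form

An algorithm is given $R$, $\varepsilon$ and $r$. A *query* $(v,i)$ returns the $i$-th hyperedge at $v$, and the lists may be in any order. A vertex is *known* if it is a seed or has appeared in an answer. Only known vertices may be queried or output, and their degrees and fractional degrees are free. Randomized algorithms must succeed with probability at least $2/3$.

For $v\in R$, let $b(v)=2\overline{\deg}(v)$ and $q(v)=0$. For $v\notin R$, let $b(v)=0$ and $q(v)=\varepsilon\deg(v)-2\overline{\deg}(v)\ge0$. Counting incidences gives
$$f(S)=b(S)-q(S)-\partial(S),\qquad \partial(S)=\sum_{v\in S}\ \sum_{e\ni v,\ e\not\subseteq S}\frac2{|e|}.\tag{1}$$
In particular $f(S)\le b(V)\le W$.

All our hard instances have $\varepsilon=1$. In each, $R$ induces a perfect matching and meets only hyperedges of size two. For $T\subseteq V\setminus R$ define
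$$\mathrm{cost}(T)=\sum_{e\cap R=\emptyset}\big(|e\cap T|-2\cdot\mathbf 1[e\subseteq T]\big),\qquad \mathrm{gain}(T)=e(R,T)-\mathrm{cost}(T).$$
An edge costs $1$ if it is cut and $0$ otherwise. A triple with $0,1,2,3$ vertices in $T$ costs $0,1,2,1$ respectively. Comparing contributions hyperedge by hyperedge gives
$$f(S)\le|S\cap R|+\mathrm{gain}(S\setminus R),\qquad\text{with equality if }R\subseteq S.\tag{2}$$

### 2.2 Related Work

The closest result is Theorem 4 of [9], which gives the $O(W^2)$ bound. Zhang et al. [16] approximate the anchored density with additive error below one. Zhou, Sun and Fang [17] give faster approximate and exact methods. Ye et al. [15] study a modified density, and Harb, Yassin and Chekuri [8] prove additive guarantees for iterative peeling. We know of no published query lower bound for approximating Problem 1.

Kapralov et al. [10] study a different local problem, bipartite density near a single vertex. Their lower bound hides edges at random list positions, as does our Theorem 1. Query lower bounds are also known for exact minimum $s$-$t$ cut [1] and for $(1\pm\eta)$-approximate global minimum cut [4]. Theorem 3 needs a different kind of gap: one that far exceeds the number of vertices on the source side of the cut.

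Several of our tools are borrowed. Section 4 combines cut sampling [11] with the local growth procedure of [9]. Section 5 starts from the matching lower bound of Azarmehr et al. [2]. It also uses bit-fixing routes [14], degree-preserving edge swaps as in [6], and a standard embedding for an AND of many instances (see [7]). Layered graphs in which a flow uses many more edges than its value appear in [12].

## 3 Lower Bounds for Finding a Dense Set

**Theorem 1.** *Let $2\le\alpha\le\sqrt W/27$. On graphs with $\varepsilon=1$ and seed volume at most $W$, finding an $\alpha$-approximate set requires $\Omega(W^2/\alpha^3)$ queries for randomized algorithms and $\Omega(W^2/\alpha^2)$ queries for deterministic ones.*

The example is a near-clique that becomes profitable only together with many low-degree vertices hidden in its lists.

Let $a=\lceil4\alpha\rceil$, and let $n$ be the largest multiple of $32a$ with $n(a+1)\le W$. Since $32a(a+1)\le720\alpha^2\le W$, we have $n\ge32a$ and $n=\Theta(W/\alpha)$.

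The graph $G_0$ has a perfect matching on $n$ seeds, a clique $K$ on $n$ other vertices, and an $a$-regular bipartite graph between $R$ and $K$. Partition the clique edges into $n-1$ perfect matchings. A *modification* of $G_0$ is obtained as follows.

1. Choose $8a$ of these matchings and $n/4$ edges from each.
2. Split the chosen edges of each matching into groups of $a$.
3. Delete each group and join its $2a$ endpoints to a new vertex. The new edges take the list positions of the deleted ones.

The set $P$ of new vertices has size $2n$. Old degrees do not change, and each vertex of $K$ has at most $8a$ neighbors in $P$.

**Lemma 1.** *In any modification, every $\alpha$-approximate set contains more than $n$ vertices of $P$.*

*Proof.* We have $\rho(V)=n(a+1)/(4n)>\alpha$, so an $\alpha$-approximate set has $\rho(S)>1$. Suppose $|S\cap P|\le n$, and put $x=|S\cap K|$. By (2), it suffices to show $\mathrm{cost}(S\setminus R)\ge ax$.

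At least $\min(x,n-x)(n/2-8a)\ge\min(x,n-x)\,n/4$ edges inside $K$ are cut. This is at least $ax$ whenever $x\le n-4a$.

If $x>n-4a$, consider the $4an$ edges between $K$ and $P$. At most $32a^2\le an$ of them meet $K\setminus S$, and at most $2an$ meet $S\cap P$. So at least $an\ge ax$ are cut. ∎

*Proof of Theorem 1.* For the randomized bound, fix a modification and order the lists of $K$ independently and uniformly. Each list has length at least $n$. While less than half of a list has been read, a fresh position contains a vertex of $P$ with conditional probability at most $16a/n$.

An algorithm making $Q$ queries reads half of at most $2Q/n$ lists, and each contains at most $8a$ vertices of $P$. It therefore discovers at most $32aQ/n$ vertices of $P$ in expectation. By Lemma 1 and Markov's inequality, success with probability $2/3$ requires $Q\ge n^2/(48a)$.

For the deterministic bound, suppose the algorithm makes at most $n^2/16$ queries on $G_0$. Fewer than $n/4$ of the matchings have more than $n/4$ revealed edges. Hence some modification deletes only unrevealed edges. The algorithm runs identically on that graph and outputs no vertex of $P$, contradicting Lemma 1. ∎

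Taking $\alpha=2$ shows that finding a set with additive error below one also requires $\Omega(W^2)$ queries.

## 4 A Matching Strongly Local Algorithm

Put $\Lambda=\ln(10rW)$.

**Theorem 2.** *Let $\varepsilon\ge1$ and $\alpha\ge2$. An $\alpha$-approximate set can be found in time polynomial in $W$ and $r$ with*

1. *$O(\Lambda^2W^2/\alpha^3)$ queries on graphs, by a randomized algorithm;*
2. *$O(W^2/\alpha^2)$ queries on graphs, by a deterministic algorithm;*
3. *$O(\Lambda^2(W+W^2/\alpha^3))$ queries on hypergraphs, by a randomized algorithm.*

*If $\rho^*\ge\alpha$, the set found is $4/3$-approximate.*

Fix an optimal set $S^*$. We first bound its degrees in terms of its size, refining Lemma 5 of [9].

**Lemma 2.** *We have $|S^*|\le W/\rho^*$ and $q(S^*)+\partial(S^*)\le W$. Every $v\in S^*\setminus R$ has $\deg(v)\le2|S^*|+6q(v)$. On graphs, $|S^*|\ge\rho^*$.*

*Proof.* The first two bounds follow from (1). Let $v\in S^*\setminus R$ lie in $d_3$ hyperedges of size at least three. Then $q(v)\ge d_3/3$, and at most $|S^*|+d_3$ hyperedges at $v$ lie inside $S^*$. Optimality gives
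$$0<\rho^*\le f(S^*)-f(S^*\setminus\{v\})\le2(|S^*|+d_3)-\deg(v).$$
Finally, $f(S^*)\le|S^*|^2$ on graphs. ∎

### 4.1 A Sampled Threshold Test

Set $\eta=1/20$. A *test* takes a threshold $\beta\ge1$ and a size guess $1\le s\le2W/\beta$. Call $v$ *eligible* if $v\in R$, or if $q(v)\le W$ and $\deg(v)\le2s+6q(v)$. A set is eligible if all its vertices are.

Keep each incidence $(v,e)$ independently with probability
$$p=\min\Big\{1,\ \frac{48\Lambda W}{\eta^2\beta^2s}\Big\}.$$
Define $\hat\partial$ by restricting the sum in (1) to kept incidences and dividing by $p$. The test finds an eligible set $\hat S$ minimizing
$$\hat F(S)=\hat\partial(S)+q(S)+\beta|S|-b(S).$$
It *accepts* if $\hat F(\hat S)\le-\eta\beta s$.

**Lemma 3.** *With probability at least $1-3e^{-4\Lambda}$, both of the following hold. They always hold if $p$ is replaced by $1$.*

1. *If the test accepts, then $\rho(\hat S)\ge(1-\eta)\beta$.*
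2. *If $\rho^*\ge(1+4\eta)\beta$ and $s/2<|S^*|\le s$, then the test accepts.*

The proof is in Appendix A.1. The next lemma recasts the saturation argument of [9, Claim 1] in terms of submodularity.

**Lemma 4.** *A test can be run with at most $p(7W+2sW/\beta)$ expected queries.*

*Proof.* Maintain a set $X$ of explored vertices, initially empty. When a vertex enters $X$, sample its list positions and query those kept. Let $\hat\partial_X$ count only kept incidences $(v,e)$ with $v\in X$, and put
$$h_X(A)=b(V\setminus A)+\hat\partial_X(A),\qquad w(v)=\beta+q(v).$$
The function $h_X$ is submodular, since each incidence contributes a nonnegative multiple of $\mathbf 1[v\in A]-\mathbf 1[e\subseteq A]$.

Repeatedly find an eligible minimizer $S$ of $h_X+w$. Stop if $S\subseteq X$, and otherwise add $S$ to $X$. An unknown vertex only increases the objective, so each minimization is over known vertices and takes polynomial time. We have $h_X+w\le\hat F+b(V)$, with equality on subsets of $X$. Hence the final $S$ minimizes $\hat F$.

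We claim that $h_X(A)\ge w(X\setminus A)$ for every eligible $A$. This holds initially. If it holds for $X$, and $S$ minimizes $h_X+w$, then
$$
\begin{aligned}
h_{X\cup S}(A)\ge h_X(A)&\ge h_X(A\cup S)+h_X(A\cap S)-h_X(S)\\
&\ge w(X\setminus(A\cup S))+w(S\setminus A)=w((X\cup S)\setminus A).
\end{aligned}
$$
This proves the claim. Taking $A=\emptyset$ gives $\beta|X|+q(X)\le W$. By eligibility,
$$\mathrm{Vol}(X)\le W+2s|X|+6q(X)\le7W+2sW/\beta.$$
Each list is sampled only after its vertex enters $X$, so the expected number of queries is $p\,\mathbb E[\mathrm{Vol}(X)]$. ∎

### 4.2 Searching over Thresholds

*Proof of Theorem 2.* Try $\beta=W/(1+\eta)^i$ for $i=0,1,\dots$ while $\beta\ge3\alpha/4$. For each $\beta$, test every power of two $1\le s\le2W/\beta$. On graphs, skip $s<\beta$. Return the first accepted set, or $R$ if none is accepted.

There are at most $42\Lambda^2$ tests, so the conclusions of Lemma 3 hold for all of them with probability at least $9/10$. Assume this. Every possible output then has density at least $1$, which suffices if $\rho^*<\alpha$.

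If $\rho^*\ge\alpha$, some threshold in our range satisfies $1.2\beta\le\rho^*<1.26\beta$. By Lemma 2, the correct size guess is among those allowed for this $\beta$. A test therefore accepts at this threshold or earlier. The output has density at least $0.95\beta\ge3\rho^*/4$.

It remains to add up the queries. On graphs $s\ge\beta$, so a test costs at most $9psW/\beta=O(\Lambda W^2/\beta^3)$ expected queries. There are $O(\Lambda)$ size guesses, and the sum over $\beta$ is geometric. On hypergraphs each test costs at most $7W$ more. Aborting at ten times the bound on the expected total gives parts 1 and 3.

For part 2, use $p=1$. The costs $9sW/\beta$ sum to $O(W^2/\beta^2)$ over $s$, and then to $O(W^2/\alpha^2)$ over $\beta$. ∎

## 5 A Superlinear Barrier for Estimating the Density

**Theorem 3.** *Let $(r,\gamma)$ be $(2,9/8)$ or $(3,5/4)$. Fix $0\le\kappa<\gamma-1$, $\zeta>0$ and $C\ge1$. For rank $r$ and $\varepsilon=1$, no randomized algorithm making $O(W^{\gamma-\kappa-\zeta})$ queries distinguishes $\rho^*=1$ from $\rho^*>CW^\kappa$. This holds even if there are only $O(W)$ vertices and all their names and degrees are given.*

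The case $\kappa=0$ covers every constant-factor estimate. It also applies to computing the value of the single minimum cut problem that [9] solves for a fixed threshold.

The proof has three steps. We first obtain a flow network with hidden arcs whose value is hard to estimate. We then hide each arc in the bias of many coins, forming one layer. Finally, we place many layers in series.

### 5.1 Flow Networks with Hidden Switches

We use one external lower bound. A *pair query* asks whether two vertices are adjacent.

**Fact 1 (Azarmehr, Behnezhad, Roghani and Rubinstein [2]).** *For every $\delta>0$ there is $c_0>0$ with the following property. A randomized algorithm that estimates maximum matching size within $c_0N$ on $N$-vertex bipartite graphs of maximum degree at most $N^\delta$ needs $\Omega(N^{2-\delta})$ pair queries.*

Theorem 1 of [2] is stated without these restrictions on the graph. The form above follows from its distributional version, Lemma 5.1. The hard graphs are bipartite, as used in Section 4 of [2]. With high probability their degrees are about $N^{\sigma_0}$ for some $\sigma_0<\delta/2$ (Section 2.4 of [2]). We do not need the bipartition to be known.

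A *switch network* is a known acyclic digraph with unit capacities, no parallel arcs, and nonadjacent terminals $s,t$. Some arcs between nonterminals are *switches*. Switch $i$ is present when a hidden bit $y_i$ equals $1$. Let $\varphi(y)$ be the maximum flow value.

**Lemma 5.** *For every $0<\delta<1/100$ there is $c>0$ such that, for infinitely many powers of two $n$, the following exist:*

- *a switch network with at least $n$ switches, at most $n^{1+5\delta}/3$ nodes and arcs in total, and nonterminal degrees at most $n^{3\delta}$;*
- *an integer $\tau\in[0,n]$;*
- *distributions $\mathcal D_-$ and $\mathcal D_+$, supported on $\{\varphi\le\tau-cn\}$ and $\{\varphi\ge\tau+cn\}$ respectively.*

*Any algorithm that identifies the distribution with error at most $1/3$ on each reads $\Omega(n^{1-\delta})$ bits.*

Appendix A.2 proves this by routing the edges of a hard matching instance through a butterfly network.

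We next turn each hidden arc into a hidden linear term. Replace switch $i=(u,v)$ by a path $u\to z_i\to z_i'\to v$ of ordinary arcs. Let $U$ and $A$ be the resulting sets of nonterminals and arcs. Both have size at most $M=\lceil n^{1+5\delta}\rceil$. For $x\in\{0,1\}^U$, with $x_s=1$ and $x_t=0$, define
$$E_y(x)=\sum_{(u,v)\in A}x_u(1-x_v)+\sum_i(1-y_i)(x_{z_i'}-x_{z_i}).$$

If $y_i=1$, minimizing the terms of switch $i$ over its two new nodes gives $x_u(1-x_v)$. If $y_i=0$, those terms sum to
$$x_u(1-x_{z_i})+x_{z_i'}(1-x_{z_i})+x_{z_i'}(1-x_v).$$
This is nonnegative and vanishes at $x_{z_i}=1$, $x_{z_i'}=0$. By max-flow/min-cut,
$$\min_xE_y(x)=\varphi(y).\tag{3}$$

### 5.2 One Layer

The two ranks use the following parameters.

| Rank | Cluster size $\sigma$ | Number of ports $m$ |
|---|---|---|
| $2$ | $\lceil n^{1+\delta}\rceil$ | $n^2$ |
| $3$ | $1$ | $n$ |

In both cases let $k=\lceil n^{1/2+6\delta}\rceil$, $g=\sigma k$, $\theta=2k/m$ and $h=20M\sigma$. We take $n$ sufficiently large throughout. Note that $2k\le m\le M\sigma$ and $m/\sigma\le n$.

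A *hub* is a clique on at least $h$ vertices, $m$ of which are numbered *ports*. A layer encoding $y$ lies between a left hub $H^-$ and a right hub $H^+$. Each $u\in U$ becomes a *cluster* $Z_u$, which is a clique on $\sigma$ vertices.

**Arcs.** The edges from a cluster vertex to a hub in this step go to distinct non-port vertices. At most $2kn^{3\delta}$ are needed, so there is room.

- For an arc $(s,v)$, give each vertex of $Z_v$ exactly $2k$ edges to $H^-$.
- For an arc $(u,t)$, give each vertex of $Z_u$ exactly $2k$ edges to $H^+$.
- For an *inner* arc $(u,v)$ with $u,v\in U$, give each vertex of $Z_u$ exactly $k$ edges to $H^+$, and each vertex of $Z_v$ exactly $k$ edges to $H^-$. In rank two, also add a $k$-regular bipartite graph between $Z_u$ and $Z_v$. In rank three, add instead $k$ triples $\{u,v,w\}$ with distinct $w\in H^-$.

**Coins.** For each switch $i$, pair the vertices of $Z_{z_i}$ with those of $Z_{z_i'}$. For each pair $(w,w')$ and each $j\le m$, draw an independent coin $\xi\in\{-1,1\}$ with mean $\theta(1-y_i)$. If $\xi=1$, join $w$ to port $j$ of $H^-$ and $w'$ to port $j$ of $H^+$. If $\xi=-1$, exchange the two ports.

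Reserve one list position for this coin at each of its four vertices. Then degrees do not depend on the coins, and each query depends on at most one coin.

Let $J\le Mk$ be the number of triples in a layer, so $J=0$ in rank two. Put
$$\Phi=g\cdot\#\{\text{inner arcs}\}+\sigma m\cdot\#\{\text{switches}\}+2g\tau\ \le\ 4M\sigma m.$$
The *value* of the layer is the minimum total cost of its hyperedges over sets $T$ with $H^-\subseteq T$ and $H^+\cap T=\emptyset$.

**Lemma 6.** *For every $y$, with probability $1-n^{-\omega(1)}$ the layer has value*
$$\Phi+J+2g(\varphi(y)-\tau)\pm o(gn).$$

*Proof.* Hoeffding's inequality and a union bound give the following two events with the stated probability.

- For each pair, its $m$ coins sum to $2k(1-y_i)\pm\sqrt m\ln n$.
- For each switch, its $\sigma m$ coins sum to $2g(1-y_i)\pm\sqrt{\sigma m}\ln n$.

Let $x$ be the indicator of $T$. The two edges of a coin together cost $1+\xi(x_{w'}-x_w)$.

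We first show that some minimizer splits no cluster. This is trivial in rank three. In rank two, moving one cluster vertex changes the cost outside its clique by at most
$$2kn^{3\delta}+2k+\sqrt m\ln n\le\sigma/2.$$
Moving a minority of $j$ vertices to the majority side saves at least $j\sigma/2$ clique edges. So it does not increase the cost.

We may thus regard $x$ as an element of $\{0,1\}^U$. A terminal arc $(u,v)$ costs $2g\,x_u(1-x_v)$. A triple $\{u,v,w\}$ costs $1+|x_u-x_v|$. Apart from one unit per triple, an inner arc therefore costs, in either rank,
$$g\big(x_u+(1-x_v)+|x_u-x_v|\big)=g+2g\,x_u(1-x_v).$$
The coins of switch $i$ cost
$$\sigma m+2g(1-y_i)(x_{z_i'}-x_{z_i})\pm\sqrt{\sigma m}\ln n.$$
The total is $\Phi+J+2g(E_y(x)-\tau)\pm M\sqrt{\sigma m}\ln n$. The error divided by $gn$ is
$$\frac{M\sqrt{m/\sigma}\,\ln n}{kn}=O(n^{-\delta}\ln n).$$
Now apply (3). ∎

### 5.3 Layers in Series

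Let $1\le L\le\sqrt n$. Take hubs $H_0,\dots,H_L$, and place a layer encoding $y^{(j)}$ between $H_{j-1}$ and $H_j$.

The seed set consists of $m$ vertices with a perfect matching. Add $\Phi+J$ edges from $R$ to $H_0$, and $J$ edges from $R$ to each of $H_1,\dots,H_{L-1}$. Thus
$$W=m+\Phi+LJ\le m^2n^{12\delta}.\tag{4}$$
Give $H_L$ size $h+2W$ and every other hub size $h$.

Spread the seed edges evenly within each hub. A hub vertex then receives at most $\lceil5M\sigma m/h\rceil\le m$ of them, so they can go to distinct seeds. It also lies in at most $2M\sigma$ hyperedges of each adjacent layer. Its degree outside its own clique is therefore at most $5M\sigma\le h/2$.

Since $W\ge\sigma mn\ge Lh$, the instance has $O(W)$ vertices. Its vertex set and degrees do not depend on the hidden bits or coins.

**Lemma 7.** *Suppose the conclusion of Lemma 6 holds in every layer.*

1. *If $\varphi(y^{(j)})\ge\tau+cn$ for all $j$, then $\rho^*=1$.*
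2. *If $\varphi(y^{(j)})\le\tau-cn$ for some $j$, then $\rho^*=\Omega(n^{1/2+\delta}/L)$.*

*Proof.* For part 1, note that $\rho(R)=1$ and that every layer has value at least $\Phi+J$. If $S$ contains at least half of $H_L$, then $f(S)\le W\le|S|$.

Otherwise let $T=S\setminus R$. In each hub in turn, move the minority to the majority side. Moving $i$ vertices saves at least $ih/2$ clique edges and changes the other terms of the gain by at most $ih/2$. So the gain does not decrease. Afterwards no hub is split and $H_L\cap T=\emptyset$. Writing $\mathrm{cost}_j$ for the cost in layer $j$, we have
$$\mathrm{gain}(T)=\Phi\,\mathbf 1[H_0\subseteq T]+\sum_{j=1}^L\big(J\,\mathbf 1[H_{j-1}\subseteq T]-\mathrm{cost}_j(T)\big).\tag{5}$$

Every summand is nonpositive, because a triple meeting $T$ costs at least one. If $H_0\subseteq T$, some layer has its left hub in $T$ and its right hub outside. That summand is at most $-\Phi$. Hence the gain is nonpositive, and (2) gives $\rho(S)\le1$.

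For part 2, layer $j$ has value at most $\Phi+J-cgn$. Let $S$ consist of $R$, all hubs and layers before layer $j$, and a minimizing subset of layer $j$. Each earlier layer costs exactly $J$, and each later layer costs nothing. By (2) and (5), $f(S)\ge cgn$. Since $|S|\le2Lh$,
$$\rho(S)\ge\frac{ckn}{40LM}=\Omega(n^{1/2+\delta}/L).\qquad∎$$

### 5.4 Counting Queries

*Proof of Theorem 3.* Write $m^2=n^\lambda$, so that $\lambda=4$ in rank two and $\lambda=2$ in rank three. In both cases $\lambda\gamma=\lambda+1/2$. We may assume $\zeta<1/2$. Choose $\delta\le\zeta/50$ small enough that $\kappa(\lambda+12\delta)<1/2$, and set
$$L=\big\lfloor n^{1/2-\kappa(\lambda+12\delta)}\big\rfloor,\qquad \nu=\big\lfloor n^{\lambda-1-26\delta}\big\rfloor.$$
By (4), the density in Lemma 7(2) is $\Omega(n^\delta W^\kappa)$, which exceeds $CW^\kappa$.

Suppose an algorithm as in the theorem exists. Reduce its error to $1/100$ by repetition, and let $Q$ be its query bound. Then
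$$Q=O\big(n^{\lambda+1/2-\kappa(\lambda+12\delta)+15\delta-2\zeta}\big)\le L\nu\,n^{1-2\delta},\tag{6}$$
because $43\delta<2\zeta$. We use this algorithm to identify the distribution of a hidden input $y$.

**Choosing a layer.** Put $y$ in a uniformly random layer, and fill the others with independent samples from $\mathcal D_+$. Run the algorithm. Answer $\mathcal D_-$ if it reports large density, or as soon as more than $100Q/L$ of its queries depend on coins of the chosen layer. Otherwise answer $\mathcal D_+$.

If $y\sim\mathcal D_-$, stopping early gives the correct answer. If $y\sim\mathcal D_+$, the instance is independent of the chosen index. That layer then receives at most $Q/L$ coin queries in expectation, so we stop early with probability at most $1/100$. By Lemmas 6 and 7, the error is at most $2/100+o(1)$ in either case.

**Simulating its coins.** The coins of a switch are independent and identically distributed, so we may generate them in the order requested. Let $\mathcal P_0,\mathcal P_1$ be the laws of the first $\nu$ coins when $y_i=0,1$. A coin of mean $\theta$ has Kullback–Leibler divergence at most $\theta^2$ from a fair coin. By Pinsker's inequality, the total variation distance $\pi$ between the two laws satisfies
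$$\pi\le\theta\sqrt\nu\le4n^{-7\delta}.$$

Write $\mathcal P_0=(1-\pi)\mathcal P+\pi\mathcal P_0'$ and $\mathcal P_1=(1-\pi)\mathcal P+\pi\mathcal P_1'$ with a common distribution $\mathcal P$. With probability $1-\pi$, draw the first $\nu$ coins from $\mathcal P$ without reading $y_i$. Otherwise read $y_i$ and draw them from $\mathcal P'_{y_i}$. If more than $\nu$ coins of this switch are requested, read $y_i$ and generate the rest directly.

This simulation is exact. By (6), the expected number of bits it reads is at most
$$\pi M+\frac{100Q}{L\nu}=O(n^{1-2\delta}).$$
Aborting after $n^{1-3\delta/2}$ reads adds $o(1)$ error. This contradicts Lemma 5. ∎

## 6 Conclusion

At the locality threshold, the quadratic exploration bound of [9] cannot be improved by any constant-factor approximation. For larger factors on graphs, the optimal saving is cubic in the factor with randomization, up to logarithms, and quadratic without it.

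For estimating the value within a constant factor, a gap remains. The optimal exponent lies between $9/8$ and $2$ on graphs, and between $5/4$ and $2$ in rank three. Our lower bounds concern $\varepsilon=1$, and the full tradeoff as $\varepsilon$ moves away from the threshold is also open.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

Call two vertices adjacent if they share a hyperedge. A set is *rooted* if each of its connected components meets $R$. The function $\hat F$ is additive over components and positive on any component missing $R$. Hence $\hat S$ is rooted.

Eligible vertices have degree at most $10W$. Add a root adjacent to all seeds. The adjacency graph on the root and the eligible vertices has maximum degree at most $10rW=e^\Lambda$. A rooted eligible set of size $j$ is traced by a walk of length $2j$ from the root. There are therefore at most $e^{2\Lambda j}$ such sets.

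We show that, with the stated probability,
$$\hat\partial(S^*)\le\partial(S^*)+\eta\beta s,\tag{7}$$
and every nonempty rooted eligible $S$ with $|S|\le W/\beta$ satisfies
$$\hat\partial(S)\ge\min\big\{W,\ \partial(S)-\eta\beta\sqrt{s|S|}\big\}.\tag{8}$$
Both are immediate if $p=1$. Otherwise, $p\hat\partial(S)$ is a sum of independent variables in $[0,1]$ with mean $p\partial(S)$, and we apply Chernoff bounds.

- Since $\partial(S^*)\le W$ and $\eta\beta s\le W$, inequality (7) fails with probability at most $\exp(-p\eta^2\beta^2s^2/(3W))\le e^{-4\Lambda}$.
- If $\partial(S)\le2W$, inequality (8) fails with probability at most $\exp(-p\eta^2\beta^2s|S|/(4W))=e^{-12\Lambda|S|}$.
- If $\partial(S)>2W$, failure of (8) requires $\hat\partial(S)<\partial(S)/2$. This has probability at most $e^{-pW/4}\le e^{-6\Lambda|S|}$, using $s\le2W/\beta$ and $|S|\le W/\beta$.

The total failure probability is at most $e^{-4\Lambda}+\sum_{j\ge1}e^{-4\Lambda j}\le3e^{-4\Lambda}$.

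Suppose the test accepts. Then $\hat F(\hat S)<0$, so $\hat S$ is nonempty, $\hat\partial(\hat S)<W$ and $|\hat S|\le W/\beta$. By (8),
$$\beta|\hat S|-f(\hat S)\le-\eta\beta s+\eta\beta\sqrt{s|\hat S|}\le\eta\beta|\hat S|.$$
This proves part 1.

Under the hypotheses of part 2, $S^*$ is eligible by Lemma 2. By (7),
$$\hat F(S^*)\le-4\eta\beta|S^*|+\eta\beta s\le-\eta\beta s,$$
so the test accepts. ∎

### A.2 Proof of Lemma 5

Take a graph as in Fact 1, with matching number $\mu$. Its bipartite double cover has a known bipartition and matching number $2\mu$. Pad each side with isolated vertices to size $n=2^\ell$, where $N\le n<2N$. Label the two sides by independent uniform bijections with $\{0,1\}^\ell$.

**The network.** For $0\le j\le\ell$ and $w\in\{0,1\}^\ell$, let the *cell* $(j,w)$ consist of the $n$ left-right pairs $(u,v)$ with
$$w=(v_1,\dots,v_j,u_{j+1},\dots,u_\ell).$$
Give each cell $B=\lfloor n^{2\delta}\rfloor$ nodes, called *slots*. Add a node for each left and right vertex, and the following arcs.

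- Join $s$ to every left vertex $u$, and $u$ to every slot of $(0,u)$.
- Join every slot of $(\ell,v)$ to the right vertex $v$, and $v$ to $t$.
- Whenever $w,w'$ agree outside coordinate $j$, put a switch from every slot of $(j-1,w)$ to every slot of $(j,w')$.

There are $2n\ell B^2$ switches, and nonterminal degrees are at most $4B$. The size requirements therefore hold for large $n$.

**The hidden bits.** If a cell contains at most $B$ edges of the double cover, assign them to its slots in lexicographic order. Otherwise leave its slots empty. A switch is present exactly when its two slots hold the same edge. Any bit can thus be computed with at most $2n$ pair queries.

Say that an edge *survives* if it has a slot at every level. The $s$-$t$ paths correspond to the surviving edges. Two such paths share an arc exactly when their edges share an endpoint. So $\varphi(y)$ is the matching number of the surviving graph.

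Two vertex-disjoint edges lie in the same level-$j$ cell with probability at most $(2^j/n)(2^{\ell-j}/n)=1/n$. There are at most $n^{1+\delta}$ edges, and each shares an endpoint with at most $2n^\delta$ others. A fixed edge therefore shares its level-$j$ cell with at most $3n^\delta$ others in expectation.

By Markov's inequality and a union bound over levels, it fails to survive with probability at most $3(\ell+1)n^\delta/B=o(1)$. Applying this to the edges of a fixed maximum matching shows that $\varphi(y)=2\mu-o(n)$ with probability $1-o(1)$.

**Hardness.** Let $c=c_0/3$. Suppose that, for every integer $\tau\in[0,n]$, some algorithm distinguishes $\varphi\le\tau-cn$ from $\varphi\ge\tau+cn$ with $Q_0$ reads and error at most $1/3$. Run these algorithms at the multiples of $\lfloor cn\rfloor$, each with a constant number of repetitions. With probability at least $9/10$, this estimates $\varphi$ within $2cn$.

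We then obtain $\mu$ within $cn+o(n)\le c_0N$, using $O(nQ_0)$ pair queries. By Fact 1, some threshold $\tau$ must require $\Omega(n^{1-\delta})$ reads.

Yao's minimax principle gives a distribution on the promised inputs for this $\tau$ on which error at most $1/3$ requires that many reads. Let $\mathcal D_-$ and $\mathcal D_+$ be its conditional distributions on the two sides of the promise. An algorithm with error at most $1/3$ on each has error at most $1/3$ on their mixture, which proves the lemma. ∎
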